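# Approximating Optimal Bounds in Prompt-LTL Realizability with a Periodic Clock

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prompt-LTL adds to Linear Temporal Logic (LTL) an eventually operator that has to be fulfilled within $k$ steps. Tentrup, Weinert, and Zimmermann proved that the least $k$ for which a specification is realizable can be approximated within a factor of two in doubly-exponential time, together with a witnessing strategy. We give a simpler proof that relies only on classical results about LTL and parity games. One fixed automaton, run alongside a clock of period $k+1$, recognizes a language that lies between the specification with bound $k$ and the specification with bound $2k$. Testing these languages for realizability takes time $2^{2^{O(n)}}$ for formulas of size $n$.

By a separate and longer argument, which the approximation does not need, we show that the exact optimum and an optimal strategy can be computed in time $2^{2^{O(n^4)}}$.

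## 1 Introduction

A realizable Prompt-LTL specification has a least bound for which it can be realized. Tentrup, Weinert, and Zimmermann [10] showed how to approximate this bound within a factor of two in doubly-exponential time. We derive their theorem from two language inclusions and one pumping step.

Realizability is a game in which one player supplies inputs and the other answers with outputs, forever. The output player wins if the resulting word satisfies the specification. For LTL specifications, deciding the winner is 2EXPTIME-complete [9]. LTL can demand that a request is answered, but it has no parameter for the waiting time. Parametric LTL [1] and its fragment Prompt-LTL [7] provide one: with respect to a bound $k$, the formula $\mathbf G(q\to\mathbf{F_P}\,p)$ allows at most $k$ steps between a request $q$ and a response $p$.

Kupferman, Piterman, and Vardi [7] proved that the existence of a realizable bound can be decided in doubly-exponential time. In their alternating color technique, the output player colors the play, and each prompt eventuality has to be fulfilled within one change of color. Zimmermann [12] computed the optimal bound in triply-exponential time. (The conference version of [12] states a doubly-exponential bound, but its author has noted an error in that proof.)

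The approximation in [10], whose proof is the only one we know of, builds on the alternating color technique. It first calls the decision procedure of [7] and imports an upper bound on the optimum. For each $k$, it then lets the output player choose a coloring, constrains her choice by a boundedness formula, and enforces that formula with a safety automaton. Correctness rests on two further lemmas from [7]. One concerns spaced and bounded colorings, and the other translates strategies between the original game and the constrained games.

### 1.1 Our Contributions

Our proof, in Section 3, simplifies this argument in two ways.

First, the algorithm leaves no coloring to be chosen. We wire a periodic clock into a deterministic automaton and obtain automata $\mathfrak A_k$ over the *original* alphabet with
$$L_k\subseteq L(\mathfrak A_k)\subseteq L_{2k},$$
where $L_k$ is the set of models for the bound $k$. This removes the boundedness formulas, their safety automata, and the constrained games. A strategy computed for $\mathfrak A_k$ is returned unchanged, and there is no preliminary realizability test.

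Second, we replace the colors by ticks and rewrite $\mathbf{F_P}\,\psi$ as $\neg t\,\mathbf U\,((\mathbf X\neg t)\,\mathbf U\,\psi)$. This formula says that $\psi$ holds at the end of an interval containing at most one tick. It needs no case distinction, and both inclusions follow by counting ticks. It also covers the optimum zero, whereas the search in [10] starts at $k=1$.

No result about Prompt-LTL is used without proof, but the outline of the argument is inherited. Relativizing to a fresh proposition, setting it periodically in a correctness proof, and the pumping step of Lemma 3 are due to [7]. Searching through products of one parity automaton with a counter is due to [10]. Colcombet, Kuperberg, and Lombardy [3] used clocks to describe temporal cost functions.

Section 4 is a supplement, for which we make no claim of simplicity. It replaces $\mathfrak A_k$ by an automaton recognizing exactly $L_k$. As a result, doubly-exponential time and memory suffice for the exact optimum, which answers two questions left open in [10].

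## 2 Definitions

Let $P$ be a finite set of propositions, partitioned into inputs $I$ and outputs $O$. Intervals are intervals of $\mathbb N=\{0,1,\dots\}$.

### 2.1 Prompt-LTL

Formulas are generated by
$$\varphi::=p\mid\neg p\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\mathbf X\varphi\mid\varphi\,\mathbf U\,\varphi\mid\varphi\,\mathbf R\,\varphi\mid\mathbf{F_P}\,\varphi\qquad(p\in P).$$
They are evaluated at the positions of a word $w\in(2^P)^\omega$ with respect to a bound $k\in\mathbb N$. The formula $\mathbf{F_P}\,\psi$ holds at $i$ if $\psi$ holds somewhere in $[i,i+k]$. The other operators, and the derived operators $\mathbf F$ and $\mathbf G$, have their usual LTL meaning. Negation applies only to propositions, and all other operators are monotone.

We fix a formula $\varphi$ of size $n$, i.e., with $n$ subformulas. We discard propositions not occurring in it, so $|P|\le n$. Let $L_k$ be the set of words in which $\varphi$ holds at position $0$ with respect to $k$.

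### 2.2 Prompt-LTL Realizability

In round $i$, Player $I$ chooses $a_i\subseteq I$ and Player $O$ replies with $b_i\subseteq O$. This produces the play $(a_0\cup b_0)(a_1\cup b_1)\cdots$. A strategy for Player $O$ determines $b_i$ from $a_0\cdots a_i$. It has size at most $N$ if it is computed by a Mealy machine with at most $N$ states.

A strategy *realizes* a language if all plays consistent with it belong to that language. It realizes $\varphi$ with respect to $k$ if it realizes $L_k$. The optimum $k_{\mathrm{opt}}$ is the least $k$ such that $L_k$ is realizable, or $\infty$ if there is none.

### 2.3 Automata and Games

We use two classical results, both of which are also used in [10]. Our parity automata carry their priorities on states.

**Proposition 1** ([11, 8])**.** *An LTL formula of size $m$ has an equivalent nondeterministic Büchi automaton with $2^{O(m)}$ states. A nondeterministic Büchi automaton with $m$ states has an equivalent deterministic parity automaton with $2^{O(m\log m)}$ states and $O(m)$ priorities. Both can be constructed in time polynomial in these bounds and the alphabet size.*

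**Proposition 2** ([5, 6])**.** *Given a deterministic parity automaton over $2^P$ with $N$ states and $c$ priorities, one can decide in time $(N2^{|P|})^{O(c)}$ whether its language is realizable. If it is, one obtains a realizing strategy of size at most $N$ within the same time.*

Proposition 2 is obtained by solving the parity game in which Player $I$ moves from a state $q$ to a pair $(q,a)$, and Player $O$ moves on to $\delta(q,a\cup b)$. A positional winning strategy is a Mealy machine on the states of the automaton.

## 3 Approximating Optimal Bounds with a Periodic Clock

Let $t\notin P$ be a fresh proposition. For $w\in(2^P)^\omega$ and $T\subseteq\mathbb N$, let $w^T$ be $w$ with $t$ added at the positions in $T$, which we call *ticks*. Let $\varphi'$ be the LTL formula of size $O(n)$ obtained from $\varphi$ by replacing, from the inside out, each $\mathbf{F_P}\,\psi$ by
$$\neg t\ \mathbf U\ \big((\mathbf X\neg t)\ \mathbf U\ \psi\big).\tag{1}$$

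**Lemma 1.** *Let $w\in(2^P)^\omega$, $T\subseteq\mathbb N$, and $k\in\mathbb N$.*

1. *If any $k+1$ consecutive positions contain at most one tick, then $w\in L_k$ implies $w^T\models\varphi'$.*
2. *If any $k+1$ consecutive positions contain at least one tick, then $w^T\models\varphi'$ implies $w\in L_{2k}$.*

*Proof.* Formula (1) holds at $i$ if and only if there are $i\le j\le m$ such that $\psi$ holds at $m$ and neither $[i,j)$ nor $(j,m]$ contains a tick. Equivalently, $\psi$ holds at some $m\ge i$ such that $[i,m]$ contains at most one tick.

In the first case, every interval $[i,m]$ with $m\le i+k$ contains at most one tick. In the second case, every interval $[i,m]$ with at most one tick satisfies $m\le i+2k$, since $2k+2$ consecutive positions contain two ticks.

Both implications now follow by structural induction, for all subformulas and positions. The two observations settle the case of $\mathbf{F_P}$, literals are unchanged, and the other operators are monotone. ∎

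Using Proposition 1, fix a deterministic parity automaton $\mathfrak A$ for $\varphi'\wedge\mathbf{GF}\,t$. It has $N\le 2^{2^{O(n)}}$ states and $c\le 2^{O(n)}$ priorities.

The automaton $\mathfrak A_k$ reads words over $2^P$ and counts positions modulo $k+1$. It passes each letter on to $\mathfrak A$, adding $t$ whenever the counter is zero. It has $(k+1)N$ states and inherits the priorities of $\mathfrak A$.

**Lemma 2.** *$L_k\subseteq L(\mathfrak A_k)\subseteq L_{2k}$ for every $k\in\mathbb N$.*

*Proof.* Let $T$ be the set of multiples of $k+1$. Then $\mathfrak A_k$ accepts $w$ if and only if $w^T\models\varphi'$. Any $k+1$ consecutive positions contain exactly one tick, so both parts of Lemma 1 apply. ∎

It remains to bound the range of the search.

**Lemma 3.** *If $k_{\mathrm{opt}}$ is finite, then $k_{\mathrm{opt}}\le 2N$.*

*Proof.* For this proof only, regard $t$ as an output. Take a strategy realizing some $L_k$ and let it tick at the multiples of $k+1$. By Lemma 1.1, it then realizes $L(\mathfrak A)$. By Proposition 2, so does a strategy $\tau$ of size at most $N$.

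Suppose $\tau$ omits $t$ in $N$ consecutive rounds of some play. Then its machine traverses a cycle without ticking. Player $I$ can repeat the inputs of this cycle forever, contradicting $\mathbf{GF}\,t$. Hence Lemma 1.2 applies with $k=N$, and $\tau$ with $t$ erased realizes $L_{2N}$. ∎

The algorithm is a single loop:

> For $k=0,1,\dots,2N$, test whether $L(\mathfrak A_k)$ is realizable. At the first success, return $2k$ and the strategy found. If all tests fail, return $\infty$.

If the test for $k$ succeeds, then the strategy found realizes $L_{2k}$ by Lemma 2, so $k_{\mathrm{opt}}\le 2k$. In particular, all tests fail if $k_{\mathrm{opt}}=\infty$. If $k_{\mathrm{opt}}$ is finite, then it lies in the search range by Lemma 3 and passes the test by Lemma 2. The first success therefore occurs at some $k\le k_{\mathrm{opt}}$, and $k_{\mathrm{opt}}\le 2k\le 2k_{\mathrm{opt}}$.

There are at most $2N+1$ tests. By Proposition 2, each takes time $(N^2 2^n)^{O(c)}\le 2^{2^{O(n)}}$. This proves the main theorem of [10].

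**Theorem 1.** *Given a Prompt-LTL formula $\varphi$ of size $n$, one can compute in time $2^{2^{O(n)}}$ a value $k^*\in\mathbb N\cup\{\infty\}$ with $k_{\mathrm{opt}}\le k^*\le 2k_{\mathrm{opt}}$. If $k^*$ is finite, one also obtains a finite-state strategy realizing $\varphi$ with respect to $k^*$.*

## 4 Trading Simplicity for Exactness

The same loop finds the exact optimum if it is given deterministic automata for the languages $L_k$ themselves. We now construct such automata, of size polynomial in $k$ for fixed $\varphi$. Since $L(\mathfrak A_0)=L_0$, we assume $k\ge1$.

We start from the usual tableau [11], with counters for the prompt eventualities as in [12]. Cutting time into pieces whose length is the bound is familiar from metric temporal logic [2], and storing only minimal configurations is the antichain method [4]. We show that the counters need only be followed for $nk$ steps at a time, and that the antichains stay small for that long.

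Fix a word $w$. A *labeling* of $[a,b]$ is a sequence $H_a,\dots,H_b$ of sets of subformulas of $\varphi$ that obeys the following *local rules* for $a\le i<b$:

- Every literal in $H_i$ is true in the letter $w_i$.
- If $\alpha\wedge\beta\in H_i$, then $\alpha,\beta\in H_i$. If $\alpha\vee\beta\in H_i$, then $\alpha\in H_i$ or $\beta\in H_i$.
- If $\mathbf X\alpha\in H_i$, then $\alpha\in H_{i+1}$.
- If $\alpha\,\mathbf U\,\beta\in H_i$, then $\beta\in H_i$, or both $\alpha\in H_i$ and $\alpha\,\mathbf U\,\beta\in H_{i+1}$.
- If $\alpha\,\mathbf R\,\beta\in H_i$, then $\beta\in H_i$, and moreover $\alpha\in H_i$ or $\alpha\,\mathbf R\,\beta\in H_{i+1}$.
- If $\mathbf{F_P}\,\beta\in H_i$, then $\beta\in H_i$ or $\mathbf{F_P}\,\beta\in H_{i+1}$.

A formula $\alpha\,\mathbf U\,\beta$ or $\mathbf{F_P}\,\beta$ is *pending* at $i$ if it belongs to $H_i$ and $\beta$ does not. A labeling must also obey the *deadline rule*: no $\mathbf{F_P}\,\beta$ is pending at $k+1$ consecutive positions of $[a,b)$.

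*Block* $j$ is the interval $[jk,(j+1)k)$, and *window* $j$ is $[jk,(j+n)k]$. The *summary* of a labeling of window $j$ is the tuple
$$(H_{jk},H_{(j+1)k},\dots,H_{(j+n)k},E),$$
where $E$ is the set of until formulas that are pending throughout block $j$. Let $Y_j$ be the set of summaries of all labelings of window $j$. It depends only on the letters in blocks $j,\dots,j+n-1$.

**Lemma 4.** *We have $w\in L_k$ if and only if there are sets $S_j,E_j$ for $j\in\mathbb N$ such that $\varphi\in S_0$, each tuple $(S_j,\dots,S_{j+n},E_j)$ lies in $Y_j$, and each until formula is absent from infinitely many $E_j$.*

*Proof.* If $w\in L_k$, label each position by the subformulas that hold there and take the summaries.

Conversely, choose for every $j$ a labeling $H^j$ of window $j$ with the given summary. Put $H^*_i=H^j_i$ for $i$ in block $j$. The chosen labelings agree at block boundaries, so $H^*$ obeys the local rules. By the condition on the $E_j$, no until formula stays pending forever in $H^*$.

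Let $d(\chi)<n$ be the nesting depth of $\mathbf{F_P}$ in a subformula $\chi$. We prove the following by induction on $\chi$, for all $j$ and $i$:

> If $\chi\in H^j_i$ and $i$ lies in a block $\ell$ with $j\le\ell<j+n-d(\chi)$, then $\chi$ holds at $i$ with respect to $k$.

The case $\ell=j$ covers all occurrences of $\chi$ in $H^*$. In particular, the claim yields $w\in L_k$.

Let $\chi=\mathbf{F_P}\,\beta$. The position $i+k$ lies in block $\ell+1<j+n-d(\beta)$. By the local rule for $\mathbf{F_P}$ and the deadline rule, $\beta\in H^j_m$ for some $m\in[i,i+k]$. The induction hypothesis shows that $\beta$ holds at $m$.

For any other $\chi$, follow $H^j$ from $i$ to the end of block $\ell$, and follow $H^*$ afterwards. Both have the label $S_{\ell+1}$ at position $(\ell+1)k$. So this sequence obeys the local rules, and no until formula stays pending in it forever. By the induction hypothesis, every proper subformula of $\chi$ holds wherever it occurs in the sequence. The local rule for $\chi$, applied repeatedly in the cases $\mathbf U$ and $\mathbf R$, shows that $\chi$ holds at $i$. ∎

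To compute $Y_j$ with little memory, we need a fact about paths. Consider a finite graph arranged in layers of at most $W$ vertices, in which each edge leads to the next layer and is marked with a subset of a finite set $C$. Number the edges of a path $1,2,\dots$. The *$C$-vector* $x$ of the path assigns to $\gamma\in C$ the number of the last edge marked with $\gamma$, or $0$ if there is none. Vectors are ordered componentwise.

**Lemma 5.** *Let $|C|=d\ge1$. For any vertices $u,v$, the set of $C$-vectors of paths from $u$ to $v$ has at most $(2^dW)^{d-1}$ maximal elements.*

*Proof.* We use induction on $d$. The claim is clear if $d=1$ or if there is no path. Otherwise, choose a vector $y$ whose least entry $m$ is as large as possible.

Let $x$ be a maximal vector and put $A=\{\gamma\in C: x(\gamma)\le m\}$. By the choice of $m$, the set $A$ is nonempty. If $A=C$, then $x\le y$ and so $x=y$.

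If $A\ne C$, cut a path with vector $x$ after $m$ edges, at a vertex $z$. The $A$-vector of the first part and the $(C\setminus A)$-vector of the second part determine $x$. The former is maximal among paths from $u$ to $z$, and the latter is maximal among paths from $z$ to $v$. Indeed, replacing either part by a better one would increase an entry of $x$ and decrease none.

There are at most $W$ choices for $z$ and $2^d-2$ choices for $A$. Applying the induction hypothesis to $A$ and $C\setminus A$ bounds the number of maximal vectors by
$$1+W(2^d-2)(2^dW)^{d-2}\le(2^dW)^{d-1}.\qquad∎$$

**Lemma 6.** *There is a deterministic finite automaton with $(k+1)^{2^{O(n^4)}}$ states that reads blocks $j,\dots,j+n-1$ and outputs $Y_j$. It does not depend on $w$ or $j$, and it can be constructed in time $(k+1)^{2^{O(n^4)}}$.*

*Proof.* Shift the window to $[0,nk]$, and let $C$ be the set of subformulas of the form $\mathbf{F_P}\,\beta$. The *configuration* of a labeling of $[0,i]$ has two parts.

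- Its *control* consists of $H_i$, the sets $H_{\ell k}$ with $\ell k\le i$, and the set of until formulas pending throughout $[0,\min(i,k))$. For each $i$, there are at most $V=2^{n(n+3)}$ controls.
- Its *ages* record, for each $\gamma\in C$, the number of consecutive positions immediately before $i$ at which $\gamma$ is pending.

A step from $i$ to $i+1$ reads $w_i$, chooses $H_{i+1}$ subject to the local rules, and updates the control. It increments the ages of the formulas pending at $i$ and resets the others to zero. It is forbidden if an age would exceed $k$.

Order configurations with the same control by comparing their ages componentwise. A smaller configuration can copy any step of a larger one, and this preserves the order. Let $M_i$ be the set of minimal configurations reachable at time $i$. Then $M_{i+1}$ consists of the minimal elements among the successors of $M_i$, and $Y_j$ can be read off the controls in $M_{nk}$. Our automaton stores $(i,M_i)$.

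To bound $|M_i|$, fix the input word and write $i=\ell k+r$ with $1\le r\le k$. By the copying property, each element of $M_i$ is minimal among the configurations reachable in $r$ steps from some $s\in M_{\ell k}$. Fix such an $s$.

Call $\gamma\in C$ *old* as long as its age has not been reset since time $\ell k$. The age of an old formula is determined by $s$ and the time. The age of any other formula is below $k$, because $r\le k$. Thus the permitted steps depend only on the time, the control, and the set of old formulas. These triples form a layered graph with at most $W=2^nV$ vertices per layer, and the runs from $s$ are its paths from the initial vertex.

Mark each edge with the formulas whose ages it resets. If a path of length $r$ has vector $x$, then the final age of $\gamma$ is $r-x(\gamma)$ if $x(\gamma)>0$, and it is $r$ plus the age in $s$ otherwise. This is strictly decreasing in $x(\gamma)$. So a minimal configuration is determined by a last vertex and a maximal vector among the paths to that vertex. By Lemma 5, $s$ contributes at most
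$$B=(2^nW)^n=2^{O(n^3)}$$
elements to $M_i$. The same bound holds trivially if $C$ is empty.

Hence $|M_i|\le B\,|M_{\ell k}|$. As there are $n$ blocks and $|M_0|\le2^n$, we obtain $|M_i|\le 2^nB^n=2^{O(n^4)}$ for all $i\le nk$. There are at most $V(k+1)^n$ configurations at each time, so only $(k+1)^{2^{O(n^4)}}$ pairs $(i,M_i)$ arise over all inputs. Exploring them from the initial state constructs the automaton. ∎

We now assemble an automaton for $L_k$. The condition of Lemma 4 on the sequence $Y_0Y_1\cdots$ is recognized by a nondeterministic Büchi automaton with $2^{O(n^2)}$ states. It stores $S_j,\dots,S_{j+n-1}$, guesses $S_{j+n}$ and $E_j$ on reading $Y_j$, and cycles through the until formulas, waiting for each to be absent from some $E_j$. Its alphabet has size $2^{2^{O(n^2)}}$. Proposition 1 turns it into a deterministic parity automaton $\mathfrak D$ with $2^{2^{O(n^2)}}$ states and $2^{O(n^2)}$ priorities.

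On input $w$, start a copy of the automaton of Lemma 6 at the beginning of each block. At most $n$ copies are active at once. Whenever a copy finishes, feed its output to $\mathfrak D$, which keeps its state in between. With the priorities of $\mathfrak D$, this is a deterministic parity automaton for $L_k$. It has $(k+1)^{2^{O(n^4)}}$ states and $2^{O(n^2)}$ priorities.

By Lemma 3, it suffices to apply Proposition 2 to these automata for $k\le2N$. We return the first $k$ that succeeds, or $\infty$ if none does. Since $N\le2^{2^{O(n)}}$, we obtain the following.

**Theorem 2.** *Given a Prompt-LTL formula $\varphi$ of size $n$, one can compute $k_{\mathrm{opt}}$ in time $2^{2^{O(n^4)}}$. If $k_{\mathrm{opt}}$ is finite, one also obtains a strategy of size $2^{2^{O(n^4)}}$ realizing $\varphi$ with respect to $k_{\mathrm{opt}}$.*

## 5 Conclusion

The factor two in the theorem of Tentrup, Weinert, and Zimmermann can be obtained at the level of languages. A periodic clock turns one automaton into a family whose languages lie between $L_k$ and $L_{2k}$, and a pumping step shows how many of them have to be tested. With more work, $L_k$ itself has a deterministic automaton small enough to give the exact optimum in doubly-exponential time.

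We have not tried to optimize the exponent $n^4$, and we do not know whether the exact optimum can be computed in time $2^{2^{O(n)}}$. Section 4 also uses that all prompt operators share one bound, so it does not cover formulas with several independent parameters.
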